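\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\newcommand{\GR}{\textsc{Greedy}}
\newcommand{\OG}{\textsc{OnlineGreedy}}
\newcommand{\ROG}{\textsc{RandomOnlineGreedy}}
\newcommand{\OCG}{\textsc{OneCoinGreedy}}

\title{\LARGE\bf A Pigeonhole Proof for\\
Online Budgeted Repeated Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online budgeted repeated matching, jobs arrive in batches, each
batch is matched to servers with hard capacities, and the goal is to
maximize the total assigned weight. Jalal, Vaze and Bhaskar proved
that a greedy algorithm is $3$-competitive if no edge weighs more than
half the capacity of its server. They also proved that a randomized
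variant is $6$-competitive for arbitrary weights, against an oblivious
adversary. We derive both guarantees, for the same algorithms, from a
one-paragraph pigeonhole argument: if the bound failed, there would be
an edge that the greedy rule skipped while both its ends were free.
With a different threshold, the argument gives a $4$-competitive
algorithm for arbitrary weights that uses one random bit, again
against an oblivious adversary.
\end{abstract}

\section{Introduction}

A system has $n$ servers, and server $i$ can carry a total load of
$C_i$ over its lifetime. Every time step brings a batch of jobs. Giving
job $j$ to server $i$ earns $w(i,j)$ and uses the same amount of that
server's capacity. The assignments of one step must form a matching,
and they become final before the next batch is seen. Maximizing the
total earned is the online budgeted repeated matching (OBRM) problem
of Jalal, Vaze and Bhaskar \cite{JVB}. It models, for instance,
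adwords with several slots per page, when a bid must be paid in full.

Online algorithms for OBRM are measured against the best offline
allocation, on the worst input. The main results of \cite{JVB} are
that the algorithm \OG{} is $3$-competitive when $w(i,j)\le C_i/2$ for
all edges, and that \ROG{} is $6$-competitive without this
restriction. This note gives a simpler, self-contained proof of both.
All randomized guarantees are against an oblivious adversary. The
separate result of \cite{JVB} on identical servers is not considered.

\subsection{Contributions}
\begin{itemize}
\item We prove the ratio $3$ for $w(i,j)\le C_i/2$ by one deletion and
two uses of the pigeonhole principle (Theorem~\ref{thm:main}). The same
lines give the ratio $1+\frac{1}{1-\alpha}$ of \cite{JVB} for
$w(i,j)\le\alpha C_i$, where $0\le\alpha<1$.
\item The ratio $6$ for arbitrary weights follows at once
(Theorem~\ref{thm:six}).
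\item Moving the threshold of the algorithm from half capacity to full
capacity, and changing what the coin decides, improves $6$ to $4$
(Theorem~\ref{thm:four}).
\end{itemize}

\subsection{Related Work and Comparison}

The closest work is \cite{JVB}, and our comparison is with that text.
A later paper by the same authors \cite{BJV} also gives the ratio $6$,
along with lower bounds. The proof in \cite{JVB} accounts for every
optimal edge that the algorithm misses. It sorts these edges into three
overlapping classes, and treats the servers that end active separately
from the others. It then divides the algorithm's edges into those that
can be charged twice and those that can be charged once. Finally it
adds the resulting estimates and restores the edges common to the two
solutions.

We begin by comparing the two solutions job by job, a step that uses
nothing about the algorithm. What remains is a question about one
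server, and a server on which the bound fails is automatically active
throughout. So there are no classes of missed edges, no cases, and no
count of how many edges an edge can block. The greedy rule is invoked
once, for one edge.

The algorithms with ratios $3$ and $6$ are those of \cite{JVB}, as is
the idea of keeping a random half of an infeasible greedy solution.
Both proofs rest on the classical property of greedy matching that a
skipped edge has a chosen neighbor at least as heavy (see
\cite{Avis}). Our job-by-job comparison is related to the practice of
pricing each item at what the algorithm earned from it. This is
familiar from greedy welfare maximization \cite{LLN} and from
primal-dual analyses of adwords \cite{BJN}.

Several later papers treat hard capacities with one job per step. In
that case a server is never lost to another job of the same batch.
Yang, Li, Wierman and Ren \cite{YLWR} give a primal-dual analysis of a
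family of deterministic algorithms that includes a greedy one.
Chowdhury \cite{Cho} obtains the ratio $6$ with one bit of advice. Ma,
Simchi-Levi and Zhao \cite{MSZ} combine greedy routing with randomized
admission, and note that this can achieve the ratio $4$.
Theorem~\ref{thm:four} extends that bound to batches. Its coin, which
chooses between the jobs that fit and the first one that overflows,
comes from the $2$-competitive algorithms for a single knapsack in
which values equal sizes \cite{BKKR,HKM}.

\section{Problem Definition}

Each server $i$ in a finite set $I$ has a capacity $C_i>0$. Step
$t\in\{1,\dots,T\}$ reveals a finite set $J(t)$ of new jobs and a set
$E(t)\subseteq I\times J(t)$ of edges with weights $w(i,j)\ge0$. For a
set $F$ of edges, $W(F)$ is its total weight and $F_i$ is the set of
its edges at server $i$. We put $F(t)=F\cap E(t)$ and
$F_i(t)=F_i\cap E(t)$; both refer to step $t$ alone.

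The set $F$ is \emph{feasible}, or an \emph{allocation}, if each $F(t)$
is a matching and $W(F_i)\le C_i$ for each $i$. No allocation contains
an edge with $w(i,j)>C_i$. As in \cite{JVB}, such edges are discarded
on arrival, so $w(i,j)\le C_i$ throughout.

An online algorithm builds an allocation $A$, committing to $A(t)$
before step $t+1$ is revealed. It is \emph{$\gamma$-competitive} if
$W(O)\le\gamma\,\mathbb{E}[W(A)]$ for every instance and every
allocation $O$ of that instance. The instance is fixed before any coin
is tossed.

\section{Algorithms}

\begin{exmp}
As observed in \cite{JVB}, one needs either a bound on the weights or
randomization. Offer a job of weight $\epsilon$ to a single server of
capacity $1$. If a deterministic algorithm refuses it, stop. If it
accepts, offer a job of weight $1$, which no longer fits. Either way
the algorithm earns at most an $\epsilon$ fraction of the optimum.
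\end{exmp}

\subsection{Deterministic Algorithm for Bounded Edge Weights}

Fix a parameter $c\ge1$.

\begin{definition}
Server $i$ is \emph{active} at step $t$ if the edges chosen at $i$
before step $t$ have total weight at most $C_i/c$.
\end{definition}

\subsubsection{\GR}
Scan the edges of $E(t)$ at active servers from heaviest to lightest,
breaking ties by any fixed rule. Choose an edge if both its ends are
\emph{free}, that is, not covered by an edge already chosen in this
step.

\subsubsection{\OG$(c)$}
Run \GR{} at each step. Let $B$ be the set of all chosen edges. The
algorithm \OG{} of \cite{JVB} is the case $c=2$.

Each $B(t)$ is a matching. Also, a server is active when it receives
its last edge, so
\begin{equation}\label{eq:last}
B_i \text{ without its last edge weighs at most } C_i/c .
\end{equation}

\begin{theorem}\label{thm:main}
For every $c\ge1$, arbitrary weights, and every allocation $O$,
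\[
W(O)\le(1+c)\,W(B).
\]
If $w(i,j)\le(1-1/c)\,C_i$ for all edges, then $B$ is feasible. In
particular, \OG{} is $3$-competitive when $w(i,j)\le C_i/2$ for all
edges.
\end{theorem}

\begin{IEEEproof}
Feasibility follows from \eqref{eq:last}. Suppose that
$W(O)>(1+c)W(B)$. Delete from $O$ every edge whose job has an edge at
least as heavy in $B$, and call the rest $R$. Since $O$ has at most one
edge per job, the deleted weight is at most $W(B)$. So $W(R)>c\,W(B)$,
and some server $i$ has
\[
c\,W(B_i)<W(R_i)\le C_i .
\]
This server is therefore active at every step. Since $c\ge1$, some step
$t$ has $W(B_i(t))<W(R_i(t))$, and $R_i(t)$ is then a single edge
$e=(i,j)\notin B$. Any edge of $B(t)$ at $i$ is strictly lighter than
$e$, by the choice of $t$. So is any edge of $B(t)$ at $j$, because $e$
was not deleted. Hence both ends of $e$ were free when \GR{} scanned
it, and $e\in B$, a contradiction.
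\end{IEEEproof}

\begin{exmp}\label{ex:tight}
The tight instance of \cite{JVB} adapts to every $c$. Take two servers
of capacity $1$, a small $\epsilon>0$, and one job per step. The first
job weighs $1/c$ on server~1 and $1/c-\epsilon$ on server~2. Three more
jobs, adjacent only to server~1, weigh $\epsilon$, $1/2$ and $1/2$, in
this order. Then $W(B)=1/c+\epsilon$. Sending the first job to server~2
and the last two to server~1 earns $1+1/c-\epsilon$. The ratio tends to
$1+c$ as $\epsilon\to0$.
\end{exmp}

\begin{remark}
If $w(i,j)\le\alpha C_i$ for all edges, with $0\le\alpha<1$, take
$c=1/(1-\alpha)$. By Theorem~\ref{thm:main}, \OG$(c)$ is then
$\bigl(1+\frac1{1-\alpha}\bigr)$-competitive.
\end{remark}

\subsection{Randomized Algorithm for Arbitrary Edge Weights}

\begin{definition}
An edge $(i,j)$ is \emph{heavy} if $w(i,j)>C_i/2$, and \emph{light}
otherwise.
\end{definition}

The algorithm \ROG{} of \cite{JVB} first tosses a fair coin for each
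server, and then simulates \OG$(2)$. As the edges of $B_i$ are chosen,
server $i$ accepts the heavy ones if its coin shows heads, and the light
ones if it shows tails. Activity is computed from all chosen edges,
accepted or not, so $B$ does not depend on the coins. The output $A$ is
the set of accepted edges.

\begin{lemma}
The set $A$ is feasible for every outcome of the coins.
\end{lemma}

\begin{IEEEproof}
Each $A(t)\subseteq B(t)$ is a matching. By \eqref{eq:last}, only the
last edge of $B_i$ can be heavy, and it weighs at most $C_i$. Again by
\eqref{eq:last}, the light edges of $B_i$ weigh at most $C_i/2+C_i/2$
in total.
\end{IEEEproof}

\begin{theorem}\label{thm:six}
For arbitrary weights, \ROG{} is $6$-competitive against an oblivious
adversary.
\end{theorem}

\begin{IEEEproof}
Each edge of $B$ is accepted with probability $1/2$. By
Theorem~\ref{thm:main} with $c=2$, every allocation $O$ satisfies
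$W(O)\le3W(B)=6\,\mathbb{E}[W(A)]$.
\end{IEEEproof}

\subsection{Randomized Algorithm with One Coin}

The bound of Theorem~\ref{thm:main} is best at $c=1$, and there $B$
still splits online into two allocations. Call a chosen edge at server
$i$ an \emph{overflow} edge if choosing it takes the total weight chosen
at $i$ above $C_i$. The algorithm \OCG{} tosses one fair coin and
simulates \OG$(1)$. On heads it accepts the overflow edges of $B$, and
on tails it accepts all the other edges of $B$.

\begin{theorem}\label{thm:four}
For arbitrary weights, \OCG{} is $4$-competitive against an oblivious
adversary.
\end{theorem}

\begin{IEEEproof}
An overflow edge makes its server inactive. So server $i$ has at most
one, and it weighs at most $C_i$. The other edges of $B_i$ weigh at most
$C_i$ in total, by definition. Thus the output $A\subseteq B$ is always
feasible. Each edge of $B$ is accepted with probability $1/2$, and
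Theorem~\ref{thm:main} with $c=1$ gives
$W(O)\le2W(B)=4\,\mathbb{E}[W(A)]$ for every allocation $O$.
\end{IEEEproof}

\section{Conclusions}

One pigeonhole argument gives the ratio $3$ for weights up to half
capacity, and the randomized ratios $6$ and $4$ for arbitrary weights.
Both randomized algorithms earn exactly $W(B)/2$ in expectation, so
Example~\ref{ex:tight} shows that each of the three constants is exact
for its algorithm. We have not determined the best ratio that a
randomized algorithm can achieve for OBRM.

\end{document}
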